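# The Price of Forgetting in Online Meta Learning without Query Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Acar, Zhu and Saligrama (2021) showed that an online meta learner can replace its past tasks by a fixed-size state vector and keep $O(\sqrt T)$ regret. Their analysis reveals the population loss of every task. We determine what is possible when the learner sees only the $N$ examples on which it adapts. Suppose that the per-example loss has $s\ge2$ bounded derivatives, and that the loss after one unit-size gradient step is convex on the unit ball of $\mathbb R^d$. With perfect recall, the minimax regret per round is $\Theta(N^{-s})$. With a state vector, it is $\Theta(N^{-2})$ for $s=2$, $\Theta(N^{-9/4})$ for $s=3$, and $\Theta(N^{1-s})$ for $s\ge4$. For $s\ge3$, closing this gap takes as much memory as storing $d$ tasks, up to factors polynomial in $N$. These rates hold when $N$ and the derivative bound exceed a constant, $d\gtrsim N^3\log N$, examples have at least $d$ bits, $T\ge dN^{2s}\log N$, and both $T$ and the example length are at most $2^{cd/N^2}$.

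## 1. Introduction

In online meta learning, tasks arrive one at a time. The learner adapts a meta model to each task from a small support set, and is charged the population loss of the adapted model. The follow-the-meta-leader method of Finn et al. (2019) keeps every past task. The MOML method of Acar et al. (2021) keeps only a few vectors of the size of the model, and has $O(\sqrt T)$ regret on convex adapted losses. Since this rate is optimal, it appears that old tasks can be deleted at no cost.

**Limited Supervision.** Acar et al. give the learner a limited dataset for each task and use all of it for adaptation. Their meta update, however, differentiates the population loss of the adapted model. A natural strengthening of their theorem would use the limited dataset alone. We ask how much of the theorem survives, and whether deleting old tasks is still free.

**The Role of Memory.** The answer depends on the number $s$ of bounded derivatives of the loss. The table gives the order of the minimax regret per round for $\lambda$-bit examples, under the assumptions and in the parameter range stated in the abstract.

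| Memory between rounds | $s=2$ | $s=3$ | $s\ge4$ |
|---|---|---|---|
| Unlimited, or $\lceil dN^{2s}\log N\rceil$ stored tasks | $N^{-2}$ | $N^{-3}$ | $N^{-s}$ |
| From $Cd\log N$ to $c\lambda d/(N^2\log N)$ bits | $N^{-2}$ | $N^{-9/4}$ | $N^{1-s}$ |

Thus deletion is free for losses with two bounded derivatives, and costs a power of $N$ from three derivatives on.

**Our Contributions.** In the high-dimensional convex setting above:

- We show that support sets alone force regret $\Omega(TN^{-s})$, whatever the memory. One extra example per task restores $O(\sqrt T)$ regret.
- For $s\ge3$ and $T\le2^{cd/N^2}$, we prove a larger lower bound for bounded memory. It allows arbitrary states, unlimited computation and arbitrary adaptation rules.
- We match both bounds, using a task buffer for the first and a single state vector for the second.

### 1.1. Related Work

**Online meta learning.** The guarantees of Finn et al. (2019) and Acar et al. (2021) assume that the adapted loss is revealed. Our results do not contradict them. They show that this feedback is needed both for sublinear regret and for the equivalence between a state vector and perfect recall.

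**Few examples per task.** Bai et al. (2021) compare two particular methods, with and without a train-validation split, for linear models. Aliakbarpour et al. (2024) find the number of examples per task needed to learn a linear representation for halfspaces. Closest to our setting is conditional stochastic optimization, where Hu et al. (2020) prove lower bounds for biased oracles and for biased SGD, and He and Kasiviswanathan (2023) reduce bias by extrapolation. Our lower bounds apply to learners that see the examples themselves. Our extrapolation is a variant of the jackknife (Quenouille, 1956).

**Memory lower bounds.** Following Raz (2016), superlinear memory has been shown necessary for sample-efficient or query-efficient convex optimization at high accuracy (Sharan et al., 2019; Marsden et al., 2022; Menart et al., 2026). Chen et al. (2022) prove memory bounds for continual PAC learning. In our problem the target accuracy does not depend on $d$, and memory matters only because one example per task is missing. We know of no earlier result on how memory changes the rate in $N$.

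**Techniques.** We use the theorem of Garg et al. (2018) as a black box, together with the secret sharing scheme of Shamir (1979). Flattening a convex function on a thin slab to hide a direction is an idea from approximately convex optimization (Singer and Vondrák, 2015). Losses indexed by random sets of nearly orthogonal directions appear in Feldman (2016).

## 2. Method

Examples come from a set $\mathcal Z\subseteq\{0,1\}^\lambda$, and the learner knows the loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$. The tasks $P_1,\dots,P_T$ are distributions on $\mathcal Z$, fixed in advance, with losses $f^t(\theta)=\mathbb E_{z\sim P_t}\ell(\theta;z)$. In round $t$ the learner receives a fresh support set $D_t\sim P_t^N$ and outputs a task model $\bar\theta^t\in\mathbb R^d$. It gets no other feedback.

**Adaptation function.** For $D=(z_1,\dots,z_N)$, the MAML adaptation (Finn et al., 2017) and its expected loss are
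$$U_D(\theta)=\theta-\frac1N\sum_{i=1}^N\nabla\ell(\theta;z_i),\qquad F^t(\theta)=\mathbb E_{D\sim P_t^N}f^t(U_D(\theta)).$$
The step size is absorbed into $\ell$. With $\Theta$ the unit ball, the regret is
$$R_T=\mathbb E\sum_{t=1}^Tf^t(\bar\theta^t)-\min_{\theta\in\Theta}\sum_{t=1}^TF^t(\theta).$$
This is at most the expectation of the regret in Acar et al., whose comparator is unconstrained and may depend on the realized support sets. Our lower bounds therefore apply to their notion as well.

**Assumptions.** Derivatives are measured in operator norm.

- **(A1)** Each $\ell(\cdot;z)$ is $C^s$, and $\|\nabla^j\ell(\theta;z)\|\le M$ for all $\theta$, $z$ and $0\le j\le s$.
- **(A2)** For every $t$ and every $D\in(\operatorname{supp}P_t)^N$, the function $f^t\circ U_D$ is convex on $\Theta$.

For $s\ge2$, (A1) gives $\|\nabla(f^t\circ U_D)\|\le M(1+M)$. So the hypotheses of Theorem 1 of Acar et al. hold on $\Theta$.

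**Memory.** A learner has $S$ bits of memory if it carries an $S$-bit state between rounds. Its output and next state are arbitrary functions of the state, $D_t$, $t$, $T$ and a read-only random string.

**The Bias Problem.** The direct estimate of $F^t$ needs $N$ examples for adaptation and one more for testing. We use surrogates that need only $N$. Dropping the index $t$, write
$$h_i=\nabla\ell(\theta;z_i),\qquad U^{(j)}=\theta-\frac1N\sum_{i\le N-j}h_i,\qquad D'=(z_1,\dots,z_{N-1},z_1).$$
Define the extrapolated loss
$$\hat F(\theta;D)=\sum_{j=1}^s(-1)^{j+1}\binom sj\ell(U^{(j)};z_N)$$
and the surrogate
$$G(\theta;D)=\begin{cases}\ell(U_{D'}(\theta);z_N),&s=2,\\ \ell(U_{D'}(\theta);z_N)+\frac1N\langle\nabla\ell(U^{(2)};z_N),\,h_1-h_{N-1}\rangle,&s=3,\\ \hat F(\theta;D),&s\ge4.\end{cases}$$

**Algorithm 1 (state vector).** Fix $\beta\in(0,1]$ and set $\theta^1=0$. In round $t$:

1. Output $U_{D_t}(\theta^t)$.
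2. Project $\theta^t-\beta\nabla G(\theta^t;D_t)$ onto $\Theta$.
3. Round each coordinate toward zero to a multiple of $\beta^2/\sqrt d$, and store the result as $\theta^{t+1}$.

**Algorithm 2 (buffer).** Run Hedge (Freund and Schapire, 1997) with losses $\hat F(\cdot;D_t)$ on a minimal $N^{-s}$-net of $\Theta$, restarting every $B$ rounds. Draw $\theta^t$ from the weights and output $U_{D_t}(\theta^t)$. The weights are recomputed from the support sets stored since the last restart. This takes time exponential in $d$.

### 2.1. Analysis

Let
$$\kappa(2)=2,\qquad\kappa(3)=9/4,\qquad\kappa(s)=s-1\quad(s\ge4).$$
The constants $c,C$ and those in $O(\cdot)$ depend only on $s$ and $M$. In the lower bounds they depend only on $s$. Proofs are in Appendix A.

**Theorem 1.** *Let $N>s\ge2$ and assume (A1) and (A2).*

*(a) Algorithm 1 with $\beta=\max\{T^{-1/2},N^{-\kappa(s)}\}$ uses $O(d\log N)$ bits and has $R_T=O(\sqrt T+TN^{-\kappa(s)})$.*

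*(b) Algorithm 2 with $B=\lceil dN^{2s}\log N\rceil$ has $R_T=O(\sqrt{dT\log N}+TN^{-s})$.*

*(c) With one additional independent example per task, $O(d\log 2T)$ bits suffice for $R_T=O(\sqrt T)$.*

The lower bounds hold in the following range, where $C_1$ is large and $c_1>0$ is small, both depending only on $s$:
$$N\ge C_1,\qquad M\ge C_1,\qquad d\ge C_1N^3\log N,\qquad d\le\lambda\le2^{c_1d/N^2}.\tag{1}$$

**Theorem 2.** *Let $s\ge1$ and assume (1). There is a loss satisfying (A1) such that, for every $T$ and every learner, some task sequence satisfying (A2) gives*
$$R_T\ge\tfrac12TN^{-s}.$$

Theorem 2 rules out sublinear regret even with perfect recall. The next theorem is our main result.

**Theorem 3.** *Let $s\ge2$ and assume (1). There is a loss satisfying (A1) with the following property. For every $T\le2^{c_1d/N^2}$ and every learner with $S\le c_1\lambda d/(N^2\log N)$ bits of memory, some task sequence satisfying (A2) gives*
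$$R_T\ge\tfrac14TN^{-\kappa(s)}.$$

The memory bound covers any constant number of model vectors stored to $O(\log d)$ bits per coordinate, once $d$ is large. It also grows with the example length: it is the size of order $d/(N^3\log N)$ raw support sets. No summary of the past that is smaller than this can replace a buffer.

**Corollary 1.** *Let $s\ge2$, assume (1), and let $dN^{2s}\log N\le T\le2^{c_1d/N^2}$. Consider the minimax value of $R_T/T$ for the worst loss satisfying (A1), with tasks satisfying (A2). It is*

- *$\Theta(N^{-\kappa(s)})$ if $Cd\log N\le S\le c_1\lambda d/(N^2\log N)$;*
- *$\Theta(N^{-s})$ if $S\ge C\lambda dN^{2s+1}\log N$.*

This follows directly from Theorems 1–3. Since $d/N^2\ge d^{1/3}$, the upper limit on $T$ is superpolynomial in $d$.

**Convexity in Expectation.** The exponents $2$ and $9/4$ use (A2) on support sets with a repeated example. If only the expected loss is convex, forgetting costs exactly one derivative.

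**Proposition 1.** *Replace (A2) by the assumption that each $F^t$ is convex and $M$-Lipschitz on $\Theta$, and take $G=\hat F$. Then Theorems 1(a), 1(b), 2 and 3 hold for every $s\ge1$, with $s-1$ in place of $\kappa(s)$.*

For $s=1$, in the range of Corollary 1, a buffer then attains regret $O(1/N)$ per round, while bounded memory suffers constant regret per round.

## 3. Hard Instances

**A Toy Example.** Let the adapted loss be $\gamma(\frac12\|y\|^2-\langle u,y\rangle)$, where $u$ is an unknown unit vector. Split the linear function into two pieces. The first has height about $w$ and carries all the slope on the slab $|\langle u,y\rangle|\le w$. The second vanishes on that slab.

One example moves the adapted model by about $1/N$. So if $\gamma w\le N^{-s}$, a $C^s$ loss can hide the first piece from anyone who lacks one example. The second piece stays visible, but we mix it with exponentially many decoys, which take memory to eliminate. The rate is $\gamma=N^{-s}/w$, for the smallest $w$ compatible with (A1) and (A2).

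**Directions.** We use the restricted isometry property of random sign matrices (Baraniuk et al., 2008). If $m\ge Ck\log K$, there are $K$ unit vectors in $\mathbb R^m$ such that the Gram matrix of any $k$ or fewer of them has its eigenvalues in $[1/2,2]$.

Let $m=\lfloor d/4\rfloor$. Let $n$ be the largest multiple of 8 that is at most $c_0d/N^2$, for a small absolute constant $c_0$. Let $\mathbb F$ be the field with $2^n$ elements. Choose such vectors $u_\sigma$, $\sigma\in\mathbb F^2$, with $k=9N^2$, and write $u_x=u_{(0,x)}$.

**Tasks.** Fix $q=N^3$ nonzero elements of $\mathbb F$, called *tags*. A *share* is a pair consisting of a tag and an element of $\mathbb F$. Draw a secret $x\in\mathbb F$ uniformly. For each task, draw independently a uniform polynomial $p_t$ of degree at most $N$ with $p_t(0)=x$. An example from task $t$ contains the share $\sigma=(a,p_t(a))$ at a uniform tag $a$.

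Given $x$, the values of $p_t$ at $N$ distinct tags are independent and uniform. Hence the shares in $D_1,\dots,D_T$ are jointly independent of $x$. A support set repeats a tag with probability at most $1/(2N)$.

**Models.** Write $\theta=(\tau,v,y)\in\mathbb R\times\mathbb R^{q+m}\times\mathbb R^{d-1-q-m}$, and pad $u_x$ with zeros to the dimension of $y$. For a share $\sigma$ with tag $a$, let $g_\sigma=\frac12(e_a,u_\sigma)$, where $e_a$ is a standard basis vector of $\mathbb R^q$. For a multiset $E$ of $N$ shares, let $v_E=\frac1N\sum_{\sigma\in E}g_\sigma$. Two different multisets differ in between $2$ and $2N$ multiplicities, so
$$\|v_E-v_{E'}\|\ge\frac1{2N}\qquad(E\ne E').\tag{2}$$

**Losses.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,3]$ and 0 on $[4,\infty)$. Put $\chi_*(\theta)=\chi(\|\theta-(6,0,0)\|^2)$. For an example $z$ with share $\sigma$, let
$$\ell(\theta;z)=\chi(\|\theta\|^2)\left(\tfrac12\|v-g_\sigma\|^2+12-6\tau\right)+\chi_*(\theta)H_z(v,y),$$
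with $H_z$ specified below. To verify (A1), it suffices to bound $H_z$ and its first $s$ derivatives by $C$ on $\|v\|,\|y\|\le2$.

On $\Theta$ we have $\nabla\ell=(-6,v-g_\sigma,0)$. So if $D$ has shares $E$ and $\theta\in\Theta$, then
$$U_D(\theta)=(\tau+6,v_E,y),\qquad f^t(U_D(\theta))=\mathbb E_zH_z(v_E,y).\tag{3}$$
The first term of $\ell$ is nonnegative, so for every $\theta\in\mathbb R^d$,
$$f^t(\theta)\ge\chi_*(\theta)\,\mathbb E_zH_z(v,y).\tag{4}$$

**The Hidden Piece.** If $E$ and $\sigma$ together have $N+1$ distinct tags, let $x(E,\sigma)$ be the value at 0 of the polynomial of degree at most $N$ through these shares. Given functions $(\rho_{x'})_{x'\in\mathbb F}$, define
$$L_\sigma(v,y)=\sum_E\chi\big(100N^2\|v-v_E\|^2\big)\,\rho_{x(E,\sigma)}(y),$$
where the sum is over all such $E$. By (2), the summands have disjoint supports. If $E$ comes from a support set of task $t$, and $\sigma$ is a fresh share from that task, then
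$$\mathbb E_\sigma L_\sigma(v_E,y)=\begin{cases}(1-N^{-2})\rho_x(y)&\text{if $E$ has distinct tags},\\0&\text{otherwise}.\end{cases}\tag{5}$$
Theorem 2 uses $H_z=L_\sigma$. The rest of this section is for Theorem 3.

**Decoys.** Let $r$ be the least integer with $(3/4)^r\le N^{-7}$, and let $b$ be the largest multiple of 8 that is at most $\lambda/(4r)$. By (1), $n\le b\le2^{n/8}$. Fix a matrix $\Phi:\{0,1\}^b\times\mathbb F\to\{\pm1\}$ such that:

- any two columns agree in at most $3/4$ of the rows;
- any submatrix with at least $2^{b/2}$ rows and $2^{n/2}$ columns has average entry at most $2^{-n/8}$ in absolute value.

A uniformly random matrix has both properties with positive probability, by Hoeffding's inequality. The first fails with probability at most $2^{2n}\exp(-2^b/8)$. For the second, averaging reduces to submatrices of exactly the stated size. There are at most $2^{2b2^{b/2}}$ of them, and each fails with probability at most $2\exp(-2^{b/2+n/4}/2)$.

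Besides its share, each example now contains $r$ *hints* $(\alpha_i,\Phi(\alpha_i,x))$, with independent uniform $\alpha_i$. Its length is $2n+r(b+1)\le\lambda$. Let $A=A(z)\subseteq\mathbb F$ be the set of secrets consistent with its hints. Then $x\in A$, and each other secret lies in $A$ with probability at most $N^{-7}$.

**The Visible Piece.** Fix a smooth $\psi$ with $0\le\psi''\le1$, $\psi(\zeta)=0$ for $\zeta\le1$, and $\psi(\zeta)=\zeta-2$ for $\zeta\ge3$. For a width $w$ and functions $J(v),W(v)$ given below, set $\gamma=N^{-s}/w$ and
$$\nu_A(y)=\Big(\sum_{x'\in A}\big(\langle u_{x'},y\rangle-w\big)_+^{s+2}\Big)^{1/(s+2)},\qquad\Xi_A(v,y)=W(v)\,\psi\Big(\frac{\nu_A(y)}{W(v)}\Big),$$
$$V_A(v,y)=\Xi_A(v,-y)+(J(v)-1)\,\Xi_A(v,y).$$
With $\zeta=\langle u_{x'},y\rangle$, let
$$\rho_{x'}(y)=-\zeta-w\psi(-\zeta/w-1)+w\psi(\zeta/w-1).$$
Finally, let
$$H_z(v,y)=\gamma\Big[\tfrac12\|y\|^2+V_{A(z)}(v,y)+L_\sigma(v,y)\Big].$$
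Wherever $J=0$ and $W=w$, the two pieces add up to a linear function:
$$V_{\{x\}}(v,y)+\rho_x(y)=-\langle u_x,y\rangle.\tag{6}$$

**Repeated Examples.** When a tag repeats, the hidden piece disappears. The factor $J$ restores convexity in that case, and $W$ widens the kink of $\Xi_A$ so that the derivatives stay bounded.

Let $k=k(v)\in\mathbb R^q$ be $2N$ times the first $q$ coordinates of $v$. Then $k(v_E)$ lists the multiplicities of the tags in $E$.

For $s=3$, take
$$w=N^{-3/4},\qquad J=\|k\|^2-N,\qquad W=(w^4+\gamma^2J^2)^{1/4}.$$

For $s\ge4$, take $w=1/N$ and
$$J=N+\sum_a(2k_a^3-3k_a^2),\qquad Y=\sum_ak_a^2(k_a-1)^2,\qquad W=\frac{(1+J^4+Y^3)^{1/12}}N.$$

In both cases $\gamma=N^{-\kappa(s)}$.

## 4. Conclusion

When an online meta learner must learn from its support sets alone, its worst-case regret in high dimension is linear in $T$. In the range of Corollary 1, a state vector matches perfect recall for $s=2$. It loses a factor $N^{3/4}$ for $s=3$ and a factor $N$ for $s\ge4$.

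The hard losses are artificial. Their adapted losses are shown to be convex only on the unit ball, and their adaptation step overwrites one block of parameters. We leave open whether the same exponents hold under convexity on all of $\mathbb R^d$, or for small adaptation steps. The exact power of $N$ in the memory threshold is also open.

## References

Acar, D. A. E., Zhu, R., and Saligrama, V. Memory efficient online meta learning. *ICML*, 2021.

Aliakbarpour, M., Bairaktari, K., Brown, G., Smith, A., Srebro, N., and Ullman, J. Metalearning with very few samples per task. *COLT*, 2024.

Bai, Y., Chen, M., Zhou, P., Zhao, T., Lee, J. D., Kakade, S., Wang, H., and Xiong, C. How important is the train-validation split in meta-learning? *ICML*, 2021.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. A simple proof of the restricted isometry property for random matrices. *Constructive Approximation*, 28, 2008.

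Chen, X., Papadimitriou, C., and Peng, B. Memory bounds for continual learning. *FOCS*, 2022.

Feldman, V. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.

Finn, C., Rajeswaran, A., Kakade, S., and Levine, S. Online meta-learning. *ICML*, 2019.

Freund, Y. and Schapire, R. E. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 55, 1997.

Garg, S., Raz, R., and Tal, A. Extractor-based time-space lower bounds for learning. *STOC*, 2018.

He, L. and Kasiviswanathan, S. P. Debiasing conditional stochastic optimization. *NeurIPS*, 2023.

Hu, Y., Zhang, S., Chen, X., and He, N. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

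Marsden, A., Sharan, V., Sidford, A., and Valiant, G. Efficient convex optimization requires superlinear memory. *COLT*, 2022.

Menart, M., Nikolov, A., and Shamir, O. Stronger memory-query tradeoffs for convex optimization: The limitations of subquadratic memory. arXiv:2607.24827, 2026.

Quenouille, M. H. Notes on bias in estimation. *Biometrika*, 43, 1956.

Raz, R. Fast learning requires good memory: A time-space lower bound for parity learning. *FOCS*, 2016.

Shamir, A. How to share a secret. *Communications of the ACM*, 22, 1979.

Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

Singer, Y. and Vondrák, J. Information-theoretic lower bounds for convex optimization with erroneous oracles. *NeurIPS*, 2015.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A. Appendix

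### A.1. Bias of the Surrogates

Fix a task and drop the index $t$.

**Lemma 1.** *Under (A1) with $N>s$, we have $|\mathbb E\hat F-F|\le CN^{-s}$. If $s\ge2$, then also $\|\mathbb E\nabla\hat F-\nabla F\|\le CN^{1-s}$.*

*Proof.* Let $\Delta_i\phi(u)=\phi(u+h_i/N)-\phi(u)$. For $I\subseteq[s]$, the point $U_D(\theta)+\sum_{i\in I}h_i/N$ has the law of $U^{(|I|)}$. For $j\ge1$, the example $z_N$ is independent of $U^{(j)}$. Therefore
$$F-\mathbb E\hat F=(-1)^s\,\mathbb E\,\Delta_1\cdots\Delta_sf(U_D(\theta)).$$
An $s$-fold difference with steps of length at most $M/N$ is at most $M(M/N)^s$. This gives the first claim.

Differentiate the difference along a unit direction in $\theta$, denoting derivatives by dots. The result is
$$\big\langle\Delta_1\cdots\Delta_s\nabla f(U_D),\dot U_D\big\rangle+\sum_{i=1}^s\Big\langle\Big(\prod_{l\ne i}\Delta_l\Big)\nabla f(U_D+h_i/N),\ \dot h_i/N\Big\rangle.$$
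Every $(s-1)$-fold difference of $\nabla f$ is $O(N^{1-s})$, and hence so is the $s$-fold difference. The vectors $\dot U_D$ and $\dot h_i$ are bounded. ∎

**Lemma 2.** *Under the hypotheses of Theorem 1, $\|\nabla G\|\le C$, and for all $\theta,\theta'\in\Theta$,*
$$F(\theta)-F(\theta')\le\langle\mathbb E\nabla G(\theta),\theta-\theta'\rangle+CN^{-\kappa(s)}.$$

*Proof.* The gradient bound follows from (A1) and the chain rule. By (A2), $F$ is convex on $\Theta$. For $s\ge4$, the inequality now follows from Lemma 1.

*The case $s=2$.* The function $F_{\rm dup}(\theta)=\mathbb Ef(U_{D'}(\theta))$ is convex on $\Theta$ by (A2), and equals $\mathbb EG$. We have $U_{D'}=U_D+(h_N-h_1)/N$. Exchanging $z_1$ and $z_N$ shows that
$$\mathbb E\langle\nabla f(U_D),h_N-h_1\rangle=0.$$
Taylor's theorem gives $|F_{\rm dup}-F|\le CN^{-2}$. The gradient inequality for $F_{\rm dup}$ finishes this case.

*The case $s=3$.* Put $\mu=\nabla f(\theta)$. Then $\tilde F:=\mathbb EG=F_{\rm dup}+K/N$, where
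$$K(\theta)=\mathbb E\langle\nabla f(U^{(2)}),h_1-\mu\rangle.$$
We show that $\tilde F$ is close to $F$ and nearly convex.

Let $Z=\theta-\frac1N\sum_{i=2}^{N-2}h_i$ and $\Gamma=\mathbb E\,\nabla^2f(Z)[h_1-\mu,h_1-\mu]$. The point $Z$ is independent of $z_1,z_N$ and lies within $3M/N$ of $U_D$. Since the first-order term vanishes as above,
$$F_{\rm dup}-F=\frac{\mathbb E\,\nabla^2f(Z)[h_N-h_1,h_N-h_1]}{2N^2}+O(N^{-3})=\frac\Gamma{N^2}+O(N^{-3}).$$
Since $U^{(2)}=Z-h_1/N$, expanding $\nabla f$ at $Z$ gives $K=-\Gamma/N+O(N^{-2})$. Hence $|\tilde F-F|\le CN^{-3}$.

By symmetry,
$$K=\mathbb E\langle\nabla f(U^{(2)}),\xi\rangle,\qquad\xi=\frac1{N-2}\sum_{i\le N-2}(h_i-\mu).$$
Along a fixed unit direction, each of $\xi,\dot\xi,\ddot\xi$ is an average of $N-2$ independent centered vectors of norm at most $2M$. Each therefore has expected norm $O(N^{-1/2})$. The vector $\nabla f(U^{(2)})$ and its first two derivatives are bounded, so $|\ddot K|\le CN^{-1/2}$. As $F_{\rm dup}$ is convex, $\nabla^2\tilde F\succeq-CN^{-3/2}I$ on $\Theta$.

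Now let $\delta=N^{-3/4}$. These two facts and the convexity of $F$ give
$$\begin{aligned}\delta\langle\nabla\tilde F(\theta),\theta'-\theta\rangle&\le\tilde F(\theta+\delta(\theta'-\theta))-\tilde F(\theta)+C\delta^2N^{-3/2}\\&\le\delta\big(F(\theta')-F(\theta)\big)+CN^{-3}.\end{aligned}$$
Dividing by $\delta$ leaves an error of $CN^{-9/4}$. ∎

### A.2. Proof of Theorem 1

In both algorithms $\theta^t$ is independent of $D_t$, so the expected loss in round $t$ is $\mathbb EF^t(\theta^t)$.

(a) We follow Zinkevich (2003). Rounding stays in $\Theta$ and moves the point by at most $\beta^2$. So for $\theta^*\in\Theta$,
$$\|\theta^{t+1}-\theta^*\|^2\le\|\theta^t-\theta^*\|^2-2\beta\langle\nabla G(\theta^t;D_t),\theta^t-\theta^*\rangle+C\beta^2.$$
Summing, taking expectations and applying Lemma 2 gives
$$R_T\le\frac1{2\beta}+C\beta T+CTN^{-\kappa(s)}.$$
By a volume comparison, the grid has at most $(C/\beta^2)^d$ points in $\Theta$. Since $\beta\ge N^{-\kappa(s)}$, the state fits in $O(d\log N)$ bits.

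(b) The net has at most $(3N^s)^d$ points, and $|\hat F|\le2^sM$. On a block of $B'$ rounds, Hedge tuned to $B'$ has expected regret $O(\sqrt{B'd\log N})$ on the losses $\hat F$, against every point of the net. Summed over the blocks, this is
$$O\big(T\sqrt{d\log N/B}+\sqrt{dT\log N}\big).$$
Replacing $\mathbb E\hat F$ by $F^t$ costs $O(TN^{-s})$, by Lemma 1. Replacing the net by $\Theta$ costs the same, because $F^t$ is $C$-Lipschitz.

(c) Repeat (a) with $G=\ell(U_D(\theta);z_{N+1})$ and $\beta=T^{-1/2}$. Now $\mathbb EG=F$, so there is no bias term. ∎

### A.3. Proof of Theorem 2

Fix $\varepsilon:\mathbb F\to\{\pm1\}$ taking both values equally often. Let $\rho_{x'}(y)=N^{-s}\varepsilon(x')y_1$ and $H_z=L_\sigma$. On $\|y\|\le2$ we have $\|\nabla^jL_\sigma\|\le CN^{j-s}$, so (A1) holds. By (3) and (5), every adapted loss is linear on $\Theta$, so (A2) holds. At the point $\theta^*\in\Theta$ with $y_1=-\varepsilon(x)$,
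$$F^t(\theta^*)\le-\Big(1-\frac1{2N}\Big)(1-N^{-2})N^{-s}\le-\tfrac34N^{-s}.$$

Now average over $x$ and the polynomials. Since $D_1,\dots,D_{t-1}$ are independent of $x$, the polynomial $p_t$ is independent of them and uniform among all polynomials of degree at most $N$.

Condition on $D_1,\dots,D_t$, the learner's random string and the tag $a$ of a test example. This fixes $\bar\theta^t$. If $a$ does not occur in $D_t$, then $p_t(a)$ is uniform. For each $E$ in the sum defining $L_\sigma$, Lagrange interpolation shows that $x(E,\sigma)$ is an affine bijection of $p_t(a)$. Every summand therefore has mean zero.

The tag $a$ occurs in $D_t$ with probability at most $N^{-2}$, and $|L_\sigma|\le2N^{-s}$ on the support of $\chi_*$. By (4), $\mathbb Ef^t(\bar\theta^t)\ge-2N^{-s-2}$. So $R_T\ge\frac12TN^{-s}$ on average over the task sequence, and hence for some fixed sequence. ∎

### A.4. Proof of Theorem 3

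The case $s=2$ follows from Theorem 2, so let $s\ge3$. Throughout, $\|v\|,\|y\|\le2$, and $1/N\le w\le N^{-3/4}$.

We use the following consequence of the chain rule, for derivatives of order $1\le j\le s+1$. If $\phi>0$ and $p$ is a fixed positive integer, then
$$\|\nabla^j(\phi^p)\|\le C\phi^{p-j}\ \text{ for all }j\quad\Longrightarrow\quad\|\nabla^j\phi\|\le C'\phi^{1-j}\ \text{ for all }j.\tag{7}$$
Indeed, each term in the $j$th derivative of $(\phi^p)^{1/p}$ is at most a constant times $\phi^{1-lp}\prod_{i\le l}\phi^{p-j_i}=\phi^{1-j}$, where $j_1+\dots+j_l=j$.

**Lemma 3.** *The functions $J$ and $W$ have the following properties.*

*(i) $J$ is a polynomial of degree less than $s$, $|J|\le CN^3$, and $w\le W\le C$. Moreover,*
$$\gamma\|\nabla^jJ\|\le CW^{s-1-j}\quad(0\le j<s),\qquad\|\nabla^jW\|\le CW^{1-j}\quad(1\le j\le s+1).$$

*(ii) If $E$ has distinct tags, then $J(v_E)=0$ and $W(v_E)=w$. For a random support set, $\mathbb EJ(v_E)\le5/N$.*

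*(iii) If $E$ repeats a tag, then $J(v_E)\ge1$.*

*Proof.* Note that $\|k\|\le4N$.

*The case $s=3$.* Here $\gamma N^2\le1$ and $\gamma N^{3/2}=w$. The second identity is what determines the exponent $9/4$. We have $|J|\le16N^2$, so $w\le W\le C$. Also $\gamma|J|\le W^2$, $\gamma\|\nabla^2J\|=8\gamma N^2\le8$, and
$$\gamma\|\nabla J\|=4\gamma N\sqrt{N+J}\le4\gamma N^{3/2}+4\sqrt{\gamma N^2}\sqrt{\gamma|J|}\le8W.$$
The product rule gives $\|\nabla^j(W^4)\|\le CW^{4-j}$, and (7) completes (i).

At $v_E$ we have $J=\sum_ak_a(k_a-1)$, whose mean is $N(N-1)/q\le1/N$. This gives (ii) and (iii).

*The case $s\ge4$.* Put $\omega=NW\ge1$. We have $|J|\le CN^3$ and $Y\le CN^4$, so $\omega\le CN$. By definition, $|J|\le\omega^3$ and $Y\le\omega^4$. The latter implies $|k_a|\le2\omega$ for all $a$.

Differentiate first with respect to $k$. Then $\|\nabla_kJ\|=6\sqrt Y\le6\omega^2$ and $\|\nabla_kY\|\le10\omega^3$. The higher derivatives are diagonal tensors, whose norm is their largest absolute entry. Hence, for all $j$,
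$$\|\nabla_k^jJ\|\le C\omega^{3-j},\qquad\|\nabla_k^jY\|\le C\omega^{4-j}.$$
The product rule gives $\|\nabla_k^j(\omega^{12})\|\le C\omega^{12-j}$, and (7) gives $\|\nabla_k^j\omega\|\le C\omega^{1-j}$.

Passing from $k$ to $v$ multiplies a $j$th derivative by $(2N)^j$. This yields the bound on $\nabla^jW$. Since $s\ge4$ and $\omega\ge1$, it also yields
$$\gamma\|\nabla^jJ\|\le CN^{1-s+j}\omega^{3-j}\le CW^{s-1-j}.$$

At $v_E$,
$$J=\sum_a\big[3k_a(k_a-1)+2k_a(k_a-1)(k_a-2)\big],$$
whose mean is at most $3N^2/q+2N^3/q^2\le5/N$. If the tags are distinct, then $J=Y=0$. Otherwise $J\ge6$. ∎

Call $x'\in\mathbb F$ *active* at $y$ if $|\langle u_{x'},y\rangle|\ge w$. At most $8N^2$ secrets are active. Otherwise, $8N^2+1$ of them would have $\sum\langle u_{x'},y\rangle^2>8\ge2\|y\|^2$, contrary to the restricted isometry property. The same property now gives, for every vector $e$,
$$\sum_{x'\text{ active at }y}\langle u_{x'},e\rangle^2\le2\|e\|^2.\tag{8}$$

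**Lemma 4.** *For every $A$, we have $0\le\Xi_A\le3$ and $\|\nabla^j\Xi_A\|\le CW^{1-j}$ for $1\le j\le s+1$. The loss satisfies (A1).*

*Proof.* By (8), $0\le\Xi_A\le\nu_A\le\sqrt2\|y\|\le3$.

Put $p=s+2$. The function $\nu_A^p$ is $C^{s+1}$. Its $j$th derivative along a unit vector $e$ has absolute value at most
$$C\sum_{x'\in A}\big(\langle u_{x'},y\rangle-w\big)_+^{p-j}|\langle u_{x'},e\rangle|^j\le C\nu_A^{p-j}.$$
Here we used Hölder's inequality over the active secrets, the inequality $\|\cdot\|_p\le\|\cdot\|_2$, and (8). Polarization turns this into an operator norm bound. By (7), $\|\nabla^j\nu_A\|\le C\nu_A^{1-j}$ wherever $\nu_A>0$.

On the open set $\nu_A<W$, the function $\Xi_A$ vanishes. Elsewhere, the $j$th derivatives of both $\nu_A$ and $W$ are at most $CW^{1-j}$. The first partial derivatives of $(W,\nu)\mapsto W\psi(\nu/W)$ are smooth functions of $\nu/W$ that are constant on each side of $[1,3]$. So its partial derivatives of order $l\ge1$ are at most $CW^{1-l}$. The chain rule gives $\|\nabla^j\Xi_A\|\le CW^{1-j}$.

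It remains to bound the derivatives of $H_z$ of order $j\le s$. The quadratic term is harmless, since $\gamma\le1$.

- The terms $\gamma\Xi_A$ contribute at most $C\gamma w^{1-s}=C(Nw)^{-s}\le C$.
- In the product rule for $\gamma J\Xi_A$, a term with $i<j$ derivatives on $J$ is at most $CW^{s-1-i}W^{1-j+i}=CW^{s-j}\le C$. The term with $i=j$ is at most $CW^{s-1-j}\le C$ if $j<s$, and vanishes if $j=s$.
- Each $\rho_{x'}$ is $w$ times a fixed smooth function of $\zeta/w$, which is constant on each side of $[-4,4]$. So $\|\nabla^i\rho_{x'}\|\le Cw^{1-i}\le CwN^i$ for $i\ge0$. The summands of $L_\sigma$ have disjoint supports, so $\gamma\|\nabla^jL_\sigma\|\le C\gamma wN^j\le C$. ∎

**Lemma 5.** *Every task with secret $x$ satisfies (A2), and*
$$F^t(0,0,u_x)\le\gamma\big(-\tfrac12+C/N\big).$$
*For every $\theta=(\tau,v,y)\in\mathbb R^d$,*
$$f^t(\theta)\ge-C\gamma\big(w+N^3\,\mathbf 1\{\|y\|\le2\text{ and }x\text{ is active at }y\}\big).$$

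*Proof.* Fix $v$ and $y$. With probability at least $1-8N^2\cdot N^{-7}$, no member of $A\setminus\{x\}$ is active at $y$. In that case $V_A=V_{\{x\}}$ in a neighborhood of $y$. In every case, $V_A$ and its first two derivatives in $y$ are at most $CN^4$, by Lemmas 3 and 4. Hence
$$\big\|\nabla_y^j\big(\mathbb E_zV_A-V_{\{x\}}\big)\big\|\le C/N\qquad(j=0,1,2).\tag{9}$$
Below, $\mathrm{err}$ denotes a function of $y$ whose value, gradient and Hessian are $O(1/N)$.

If $D$ has distinct tags, then (3), (5), (6) and (9) give
$$f^t(U_D(\theta))=\gamma\big[\tfrac12\|y\|^2-\langle u_x,y\rangle+\mathrm{err}\big].$$
The error includes $N^{-2}\rho_x$, whose Hessian is $O(1/N)$. If $D$ repeats a tag, then
$$f^t(U_D(\theta))=\gamma\big[\tfrac12\|y\|^2+V_{\{x\}}(v_E,y)+\mathrm{err}\big].$$
Here $V_{\{x\}}$ is convex in $y$, because $\Xi_{\{x\}}$ is convex in $y$ and $J(v_E)\ge1$. In both cases the quadratic term dominates the Hessian of the error. This proves (A2).

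At $y=u_x$, the first expression is $\gamma(-\frac12+O(1/N))$, and the second is at most $\gamma(1+J(v_E))$. The second case has probability at most $1/(2N)$, and $\mathbb EJ(v_E)\le5/N$. This bounds $F^t(0,0,u_x)$.

For the last claim use (4), whose right side vanishes unless $\|v\|,\|y\|\le2$. We always have $|L_\sigma|\le Cw$ and $|V_A|\le CN^3$. If $x$ is not active, then $V_{\{x\}}=0$, and (9) gives $\mathbb E_zV_A\ge-C/N\ge-Cw$. ∎

By Lemma 5, a learner gains only if the secret is active at its output. We rule this out with the following result.

**Theorem (Garg, Raz and Tal, 2018).** *There is an absolute constant $\epsilon>0$ such that the following holds for all sufficiently large $k_1\ge k_2\ge k_3$. Let $\Phi:\mathcal A\times\mathcal X\to\{\pm1\}$. Suppose that every submatrix with at least $2^{-k_1}|\mathcal A|$ rows and $2^{-k_2}|\mathcal X|$ columns has average entry at most $2^{-k_3}$ in absolute value. Let $x\in\mathcal X$ be uniform. Consider a branching program of width at most $2^{\epsilon k_1k_2}$ that reads at most $2^{\epsilon k_3}$ samples $(\alpha,\Phi(\alpha,x))$, with independent uniform $\alpha$. It outputs $x$ with probability at most $2^{-\epsilon k_3}$.*

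A branching program of width $2^S$ is a one-pass algorithm with $S$ bits of state and arbitrary time-dependent transitions. Our matrix satisfies the hypothesis with $(k_1,k_2,k_3)=(b/2,n/2,n/8)$.

**Lemma 6.** *Let $y^t$ be the $y$-block of $\bar\theta^t$. Under the hypotheses of Theorem 3, and for the random task sequence of Section 3,*
$$\Pr\big[\|y^t\|\le2\text{ and }x\text{ is active at }y^t\big]\le8N^22^{-\epsilon n/8}.$$

*Proof.* Fix the learner's random string and all shares in $D_1,\dots,D_t$. These are jointly independent of $x$ and of the hint rows. So $x$ remains uniform, and the hints remain independent samples of the required form.

For each $i\le8N^2$, define a branching program as follows. It collects the $Nr$ hints of a round, combines them with the fixed shares, and simulates the learner's update. It then discards those hints. In round $t$ it computes $y^t$ and outputs the $i$th active secret in a fixed order, or an arbitrary element if there is none.

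The program has width at most $2^{S+Nr(b+1)}$ and reads at most $NrT$ samples. Recall that $r=\Theta(\log N)$, $b=\Theta(\lambda/\log N)$ and $n=\Theta(d/N^2)$. For small $c_1$, we have $S\le\epsilon bn/8$. For large $C_1$, the condition $d\ge C_1N^3\log N$ gives $Nr(b+1)\le\epsilon bn/8$. Together with $T\le2^{c_1d/N^2}$, it also gives $NrT\le2^{\epsilon n/8}$.

Each program therefore outputs $x$ with probability at most $2^{-\epsilon n/8}$. On the event in the lemma, at least one of the $8N^2$ programs does so. ∎

*Completing the proof.* Since $n\ge cN\log N$, we have $N^52^{-\epsilon n/8}\le1/N$ for large $N$. Lemmas 5 and 6 give $\mathbb Ef^t(\bar\theta^t)\ge-C\gamma w$. On average over the task sequence,
$$R_T\ge\gamma T\big(\tfrac12-CN^{-3/4}\big)\ge\tfrac14TN^{-\kappa(s)}.$$
Hence the bound holds for some fixed sequence, and that sequence satisfies (A2) by Lemma 5. ∎

### A.5. Proof of Proposition 1

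The proof of Theorem 1(b) uses only Lemma 1 and the Lipschitz property of $F^t$. For $s\ge2$, Lemma 1 and the convexity of $F^t$ give Lemma 2 with exponent $s-1$, and hence Theorem 1(a). For $s=1$, the bound in Theorem 1(a) is $O(T)$, which holds for every learner. (Here the gradient step, which need not be defined, is skipped.) The instance of Theorem 2 has linear $F^t$, so it satisfies the new assumption.

For Theorem 3, take $J\equiv0$ and $W\equiv w=1/N$, so that $\gamma=N^{1-s}$. Parts (i) and (ii) of Lemma 3 hold trivially. Part (iii) was used only to prove (A2), so the rest of Appendix A.4 applies for every $s\ge1$.

It remains to check the new assumption. Let $\pi\le(N+1)/(2N^2)$ be the probability that $N+1$ independent tags are not all distinct. By (3), (5), (6) and (9),
$$F^t(\theta)=\gamma\big[\tfrac12\|y\|^2-\langle u_x,y\rangle-\pi\rho_x(y)+\mathrm{err}\big].$$
The two terms of $\nabla^2\rho_x$ have disjoint supports and $\psi''\le1$, so $\|\nabla^2\rho_x\|\le N$. The Hessian of the bracket in $y$ is therefore at least
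$$\Big(1-\frac{N+1}{2N}-\frac CN\Big)I\succeq0.$$
Its gradient is bounded by $C$, and $\gamma\le1$. So $F^t$ is convex and $M$-Lipschitz on $\Theta$. ∎
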